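# Exact Sensor Redundancy for Detection of Additive Attacks and Resilient State Estimation of Analytic Nonlinear Systems with a Secret Probing Input

Claude

*Autonomous unpublished manuscript*

**Abstract**—Attacks on $q$ sensors are usually detected under $q$-redundant observability and corrected under $2q$-redundant observability. This paper finds the redundancy that is needed when the defender may randomize the input, and the adversary adds arbitrary signals that do not depend on the defender's random key. The plant is any real-analytic input-affine system, observed over a finite window, with its initial state in a convex body. For a pair of states, a sensor counts twice if the difference between its two responses depends on the input, and once if that difference is a fixed nonzero signal. Estimation with an error proportional to the noise level is possible, with arbitrarily high probability, if and only if the total exceeds $2q$ for all pairs, including infinitesimally close ones. An arbitrarily small binary probing signal attains this threshold. Attack detection is characterized in the same way. In a complete and strongly accessible system, a sensor can count once only if it obeys a superposition principle. When there is no such sensor, observability suffices to detect attacks on all sensors, and $q$-redundant observability is necessary and sufficient for resilient estimation.

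## I. Introduction

A control system whose measurements can be falsified needs more sensors than observability alone requires. For linear systems, the price is known. Detecting attacks on $q$ sensors requires observability after any $q$ sensors are removed, and recovering the state requires observability after any $2q$ are removed [2]–[4].

Kim *et al.* [1] extended these redundant observability conditions to a class of uniformly observable nonlinear systems, and built a detector and an estimator from one observer per sensor. Later work has covered other plants [5], [6], lowered the computational cost [7], and allowed nonuniform sampling [8]. All these estimators keep the factor two, so they need a majority of uncompromised sensors. The factor is unavoidable when the adversary knows the input, because it can then inject the difference between the responses of two initial states.

Hiding part of the input is the idea of watermarking [9], [10], which exposes attacks such as replay; see [11] for replay detection in nonlinear plants. For a linear plant with unknown initial state, however, the difference between two responses is the same under every input, so a secret input lowers neither threshold. The closest earlier work is by Weerakkody and Sinopoli [12]. They reduce $2q$ to $q$ against an adversary who sees neither inputs nor outputs, by secretly switching the matrices of a linear plant among specially designed modes.

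In this paper, the plant is fixed and public, and we determine exactly how much protection its own nonlinearity provides. We consider real-analytic input-affine plants on a finite window, with bounded noise and with additive attacks that are independent of the defender's random key. Each sensor receives a weight $\mu_i\in\{0,1,2\}$ for each pair of states, computed from Lie derivatives. The results are as follows.

1. Detection is possible if and only if every pair has a sensor of weight two or satisfies $\sum_i\mu_i>q$ (Theorem 1).
2. Resilient estimation is possible if and only if every pair satisfies $\sum_i\mu_i>2q$ (Theorem 2). The noise gain is polylogarithmic in the inverse failure probability. Necessity holds for all randomized sampled feedback policies with bounded inputs.
3. For complete and strongly accessible plants, weight one occurs only when free responses of a linear system can be superposed on every output of the sensor (Theorem 3). If no sensor has this property, the redundancies $(q,2q)$ become $(0,q)$. In the class of [1], each sensor can then be validated separately.

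Two ideas from other areas are related. Algebraic manipulation detection codes [13] combine randomness with a nonlinear map to expose additive tampering, and here the plant plays the role of that map. Signal injection has also been used to obtain a Lie derivative of the output as an additional measurement [14]. The proofs use the Chen–Fliess expansion [15].

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Write $[p]=\{1,\dots,p\}$. Norms of vectors and of signals are supremum norms. On a window $[0,T]$, consider

$$\dot x=f(x)+\sum_{j=1}^m g_j(x)u_j,\qquad y_i=h_i(x)+a_i+v_i,\quad i\in[p]. \tag{1}$$

An input is *admissible* if it is measurable and $\|u\|\le M$, where $M>0$ is fixed. The signal $h_i(x(\cdot))$ produced by initial state $x$ and input $u$ is denoted by $Y_i(x,u)$. The noise $v$ is continuous, satisfies $\|v\|\le\delta$, and may depend causally on the input in any way.

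**Assumption 1.** The maps $f,g_j,h_i$ are real-analytic on $\mathbb R^n$. The initial state lies in a compact convex set $\mathcal X$ with nonempty interior. All solutions from $\mathcal X$ with admissible inputs stay in one compact set during $[0,T]$. ◇

The last requirement always holds for small $T$.

A *scheme* consists of a private random variable, called the *key*, an input policy, and a decision rule. The policy has finitely many update times $0=t_0<\dots<t_k=T$. It chooses an admissible input on $[t_j,t_{j+1})$ as a measurable function of the key and $y|_{[0,t_j]}$. The decision is a measurable function of the key and $y|_{[0,T]}$.

**Assumption 2.** The attack $a$ is a continuous signal that does not depend on the key. The unknown set $U=\{i:a_i\equiv0\}$ has at least $p-q$ elements. ◇

The attack may be arbitrarily large, and it may be chosen with knowledge of the plant, the initial state and the scheme. The assumption covers physical injection without read access, additive tampering with encrypted data, and an adversary who reads all signals with a delay longer than the window. It excludes an adversary who reads and reacts instantaneously.

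**Definition 1.** *Resilient estimation is possible* if, for every $\eta>0$, there is a gain $R<\infty$ with the following property. For every $\delta>0$, some scheme returns $\hat x$ such that

$$\Pr\{\|\hat x-x(0)\|>R\delta\}\le\eta$$

for every initial state, attack and noise.

*Detection is possible* if the same holds for schemes that may raise an alarm instead of returning $\hat x$. In that case, the event above is replaced by "there is no alarm and $\|\hat x-x(0)\|>R\delta$," and the probability of an alarm must be at most $\eta$ when $a\equiv0$. ◇

As in [1], a detector may thus overlook an attack whose effect is comparable to the noise. An estimate of $x(t)$ is obtained from $\hat x$ by integrating (1).

### B. Preliminaries

Consider a smooth system on $\mathbb R^d$,

$$\dot\xi=G_0(\xi)+\sum_{j=1}^m G_j(\xi)u_j, \tag{2}$$

with scalar output function $H$ and output signal $Z(\xi,u)$. For a word $\omega=j_1\cdots j_k$ in the letters $0,\dots,m$, let $L_\omega H=L_{G_{j_k}}\cdots L_{G_{j_1}}H$. The empty word gives $H$. A word is *driven* if it contains a nonzero letter. The same notation is used for (1), with $g_0=f$.

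The probing input is

$$u=\bar u+w\quad\text{on }[0,\tau]. \tag{3}$$

Here $0<\rho\le M$, and $\bar u$ is any nominal input with $\|\bar u\|\le M-\rho$ that is fixed before the window starts. The signal $w$ is constant on each of $Kl$ equal subintervals. Its values are independent and uniform on $\{-\rho,\rho\}^m$, and they form the key.

**Lemma 1.** For each $N\ge1$ and $\rho$, there is an integer $l$ with the following property. Let (2) be smooth, let $S\subset\mathbb R^d$ be bounded, and let $c>0$. For every sufficiently small $\tau>0$, there are $c_1,c_2,K_0>0$ such that, for all $K\ge K_0$, all $\bar u$ and all $a\in C[0,\tau]$, the following hold with probability at least $1-e^{-c_2K}$, simultaneously for all $\xi\in S$ and $\lambda\in\mathbb R$.

1) If $|L_\omega H(\xi)|>c$ for some word of length at most $N$, then $\|Z(\xi,u)\|\ge c_1K^{-N}$.
2) If $|L_\omega H(\xi)|>c$ for some driven word of length at most $N$, then $\|Z(\xi,u)-\lambda a\|\ge c_1K^{-N}$. ◇

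A *flow word* is a composition $\gamma=e^{t_kV_k}\circ\cdots\circ e^{t_1V_1}$, where each $V_j$ is the vector field of the system under a constant admissible input and $t_j\in\mathbb R$. Its *total time* is $t(\gamma)=\sum_jt_j$.

**Lemma 2.** Let (2) be analytic.

1) Suppose that the solutions from $\xi$ exist on $[0,T]$ for all admissible inputs. If $L_\omega H(\xi)=0$ for all driven words, then $Z(\xi,u)=Z(\xi,0)$ for all admissible $u$. This signal is zero if $L_\omega H(\xi)=0$ for all words.
2) Suppose that the constant-input vector fields are complete. Then $L_\omega H(\xi)=0$ for all driven words if and only if $H(\gamma(\xi))$ depends on the flow word $\gamma$ only through $t(\gamma)$. ◇

Both lemmas are proved in the Appendix.

For comparison with [1], recall its normal form. There $m=1$, and $z_i=\Phi_i(x):=(h_i,L_fh_i,\dots,L_f^{n_i-1}h_i)(x)$ is the first block of a smooth diffeomorphism of $\mathbb R^n$ onto itself. It satisfies

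$$\dot z_i=(z_{i,2},\dots,z_{i,n_i},\alpha_i(z_i))^T+\beta_i(z_i)u, \tag{4}$$

with $\beta_i$ triangular and $\alpha_i,\beta_i$ globally Lipschitz. Theorems 1–3 do not assume this form.

## III. Main Results

### A. Weighted Redundancy

Pairs of states and tangent vectors are treated together. For $\xi=(x,e,r)\in\mathbb R^{2n+1}$, define the *difference system* by

$$G_j(\xi)=\Big(g_j(x),\ \int_0^1Dg_j(x+sre)e\,ds,\ 0\Big),\qquad H_i(\xi)=\int_0^1Dh_i(x+sre)e\,ds.$$

This system is analytic. For $r\ne0$, both $x(t)$ and $x(t)+re(t)$ solve (1). Hence its outputs and their Lie derivatives are

$$Z_i(\xi,u)=\frac{Y_i(x+re,u)-Y_i(x,u)}r,\qquad L_\omega H_i(\xi)=\frac{L_\omega h_i(x+re)-L_\omega h_i(x)}r. \tag{5}$$

For $r=0$, it is the variational system of (1), and $L_\omega H_i(\xi)=D(L_\omega h_i)(x)e$. Let

$$\mathcal Q=\{(x,e,r):\ x\in\mathcal X,\ \|e\|=1,\ r\ge0,\ x+re\in\mathcal X\}.$$

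This set is compact. By Assumption 1 and Gronwall's inequality, $Z_i(\xi,u)(t)$ is bounded and Lipschitz in $(\xi,t)\in\mathcal Q\times[0,T]$, uniformly over admissible inputs.

**Definition 2.** The *weight* of sensor $i$ at $\xi$ is

$$\mu_i(\xi)=\begin{cases}2,&\text{if }L_\omega H_i(\xi)\ne0\text{ for some driven word},\\ 0,&\text{if }L_\omega H_i(\xi)=0\text{ for all words},\\ 1,&\text{otherwise.}\end{cases}$$

The plant is *$k$-redundant observable* if more than $k$ weights are nonzero at every $\xi\in\mathcal Q$. ◇

Under (4), this agrees with [1, Definition 1]. Indeed, every $L_\omega h_i$ is then a smooth function of $\Phi_i$, and the components of $\Phi_i$ are among the $L_\omega h_i$.

The conditions for detection and estimation will be, respectively,

$$\max_i\mu_i(\xi)=2\quad\text{or}\quad\sum_i\mu_i(\xi)>q,\qquad\text{for every }\xi\in\mathcal Q, \tag{D}$$

$$\sum_i\mu_i(\xi)>2q,\qquad\text{for every }\xi\in\mathcal Q. \tag{E}$$

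For a linear plant, $L_\omega h_i$ is constant for every driven word. Weight two then never occurs, and (D) and (E) are the usual conditions.

Define *truncated weights* $\tilde\mu_i$ as in Definition 2, but use only words of length at most $N$ and treat numbers of modulus at most $c$ as zero. These weights are lower semicontinuous, and they increase to $\mu_i$ as $N\to\infty$ and $c\to0$. Conditions (D) and (E) are monotone in the weights. By compactness, if either holds, it also holds for the truncated weights with some $N\ge1$ and $c>0$. Any such $N$ is called an *order* of the condition.

For $x\ne x'$ in $\mathcal X$, write $\tilde\mu_i(x,x')$ for the value at $(x,(x'-x)/r,r)$ with $r=\|x'-x\|$. By (5), it is symmetric in $x$ and $x'$.

### B. Consistent States and Confusable States

Choose a finite set $\mathcal X_\delta\subset\mathcal X$ such that every $x\in\mathcal X$ has a point $x^*\in\mathcal X_\delta$ with $\|x-x^*\|\le\delta$ and $\|Y_i(x,u)-Y_i(x^*,u)\|\le\delta$ for all $i$ and $u$. From now on, $x^*$ is the point assigned to $x(0)$. Apply the input (3), and let

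$$I(\chi)=\{i:\ \|y_i-Y_i(\chi,u)\|\le2\delta\ \text{ on }[0,\tau]\},\qquad\chi\in\mathcal X_\delta.$$

The inclusion $U\subset I(x^*)$ always holds.

**Proposition 1.** Under Assumptions 1 and 2, fix $N,c,\rho$ and a sufficiently small $\tau$. There is a constant $C$ such that, for each $\eta\in(0,1/2)$, one can choose $K$ and $R_0\le C\log^N(1/\eta)$ with the following property. For every $\delta$, $\bar u$, $x(0)$, attack and noise, with probability at least $1-\eta$, all $\chi\in\mathcal X_\delta$ with $\|\chi-x^*\|>R_0\delta$ satisfy

$$\tilde\mu_i(x^*,\chi)\le1\ \text{ for }i\in I(\chi),\qquad \tilde\mu_i(x^*,\chi)=0\ \text{ for }i\in I(\chi)\cap U. \tag{6}$$

*Proof:* For each $i$, apply Lemma 1 to the difference system with $S=\mathcal Q$, $H=H_i$ and $a=a_i$. Take common constants for the $p$ applications. Choose the least integer $K\ge K_0$ with $pe^{-c_2K}\le\eta$, and set $\epsilon=c_1K^{-N}$ and $R_0=4/\epsilon$. With probability at least $1-\eta$, the conclusions of the lemma hold for all $i$.

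Let $r=\|\chi-x^*\|>R_0\delta$ and $\xi=(x^*,(\chi-x^*)/r,r)$. If $i\in I(\chi)$, then

$$\|Y_i(\chi,u)-Y_i(x^*,u)-a_i\|\le4\delta<\epsilon r,$$

that is, $\|Z_i(\xi,u)-a_i/r\|<\epsilon$. Part 2) of Lemma 1, with $\lambda=1/r$, excludes $\tilde\mu_i(\xi)=2$. If also $a_i\equiv0$, part 1) excludes $\tilde\mu_i(\xi)=1$. ∎

The next proposition supplies the states used in the converse proofs.

**Proposition 2.** Under Assumption 1, let $\xi\in\mathcal Q$ and $R>0$. There are distinct $x,x'\in\mathcal X$ and continuous signals $d_i$ such that, with $\delta=\|x'-x\|/(3R)$,

$$\|Y_i(x',u)-Y_i(x,u)-d_i\|\le\delta\quad\text{on }[0,T] \tag{7}$$

for all admissible $u$ and all $i$ with $\mu_i(\xi)\le1$. Moreover, $d_i=0$ if $\mu_i(\xi)=0$.

*Proof:* If $\xi=(x,e,r)$ with $r>0$, take $x'=x+re$ and $d_i=rZ_i(\xi,0)$. By Lemma 2, the left side of (7) is zero.

Let $\xi=(x_0,e,0)$. Choose a closed ball in $\mathcal X$ with center $\bar x$ and radius $\kappa>0$. For $0<r\le\kappa$, put $x=x_0+(r/\kappa)(\bar x-x_0)$ and $x'=x+re$. Both points lie in $\mathcal X$ by convexity, and $(x,e,r)$ is within $O(r)$ of $\xi$. With $d_i=rZ_i(\xi,0)$, Lemma 2 and the Lipschitz property of $Z_i$ bound the left side of (7) by $O(r^2)$, uniformly in $u$. This is at most $r/(3R)$ for small $r$. ∎

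### C. Detection of Sensor Attack

**Theorem 1.** Under Assumptions 1 and 2, detection is possible if and only if (D) holds.

If (D) holds with order $N$, then, for every $\rho\in(0,M]$ and every sufficiently small $\tau$, the input (3) achieves $R\le C\log^N(1/\eta)$ for all $\eta\in(0,1/2)$, without false alarms. The constant $C$ does not depend on $\eta$, $\delta$ or $\bar u$. ◇

*Proof:* *Sufficiency.* Return any $\chi\in\mathcal X_\delta$ with $I(\chi)=[p]$, and raise an alarm if there is none. Without attack, $I(x^*)=[p]$, so there is no alarm.

Work on the event of Proposition 1, and suppose that the returned point satisfies $\|\chi-x^*\|>R_0\delta$. By (6), all truncated weights of $(x^*,\chi)$ are at most one, and they vanish on $U$. Their sum is at most $q$, which contradicts the truncated form of (D). Thus $\|\chi-x(0)\|\le(R_0+1)\delta$.

*Necessity.* Let (D) fail at $\xi$. All weights at $\xi$ are at most one, and at most $q$ are nonzero. Given $R$, take $x,x',d_i,\delta$ from Proposition 2.

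Consider the initial state $x$, the attack $a_i=d_i$, and the noise $v_i=Y_i(x',u)-Y_i(x,u)-d_i$. Under every policy, they produce the same data as the initial state $x'$ without attack or noise. In the latter situation, a scheme as in Definition 1 returns a point within $R\delta$ of $x'$ with probability at least $1-2\eta$. Since $\|x-x'\|=3R\delta$, this is a failure in the former situation. Hence $\eta\ge1/3$. ∎

### D. Resilient State Estimation

A sensor of weight two can be jammed, but it cannot be made to support the wrong state. The estimator therefore lets one such sensor overrule the others.

Call $\chi\in\mathcal X_\delta$ a *candidate* if $|I(\chi)|\ge p-q$. Call it *refuted* if there are $\chi'\in\mathcal X_\delta$ and $i\in I(\chi')$ with

$$\|\chi-\chi'\|>R_0\delta\quad\text{and}\quad\tilde\mu_i(\chi,\chi')=2.$$

The estimator returns any unrefuted candidate. If there is none, it returns a fixed point of $\mathcal X$.

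**Theorem 2.** Under Assumptions 1 and 2, resilient estimation is possible if and only if (E) holds. More precisely:

1) If (E) holds with order $N$, then, for every $\rho\in(0,M]$ and every sufficiently small $\tau$, the input (3) and the above estimator give
$$\Pr\big\{\|\hat x-x(0)\|>C\log^N(1/\eta)\,\delta\big\}\le\eta,\qquad0<\eta<\tfrac12.$$
The constant $C$ does not depend on $\eta$, $\delta$, $\bar u$, the initial state, the attack or the noise.
2) If (E) fails, then for every $R$ there is $\delta>0$ for which no scheme meets the requirement of Definition 1 with any $\eta<1/2$. ◇

*Proof:* 1) Work on the event of Proposition 1. The point $x^*$ is a candidate because $U\subset I(x^*)$, and it is unrefuted by (6). So an unrefuted candidate exists.

Suppose that an unrefuted candidate $\chi$ satisfies $\|\chi-x^*\|>R_0\delta$. Since $x^*$ does not refute $\chi$, we have $\tilde\mu_i(x^*,\chi)\le1$ for $i\in U$. Together with (6), this gives

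$$\tilde\mu_i(x^*,\chi)\le\mathbf 1\{i\notin U\}+\mathbf 1\{i\notin I(\chi)\},\qquad i\in[p].$$

The sum over $i$ is at most $2q$, which contradicts the truncated form of (E). Thus $\|\hat x-x(0)\|\le(R_0+1)\delta$.

2) Let (E) fail at $\xi$, and take $x,x',d_i,\delta$ from Proposition 2. Let $S_k$ be the set of sensors of weight $k$ at $\xi$. Since $|S_1|+2|S_2|\le2q$, we can partition $S_1$ into sets $A$ and $A'$, each of size at most $q-|S_2|$. Consider two experiments.

- In the first, the initial state is $x$, the attack on $A$ is $a_i=d_i$, and the noise outside $S_2$ is $v_i=Y_i(x',u)-Y_i(x,u)-d_i$.
- In the second, the initial state is $x'$, and the attack on $A'$ is $a_i=-d_i$.

In both, each sensor $i\in S_2$ is attacked by $a_i(t)=\sigma(\Gamma_i+B_i(t))$. The $\Gamma_i$ are standard normal variables and the $B_i$ are standard Brownian motions, all independent of each other and of the key. All remaining attacks and noises are zero. Each experiment attacks at most $q$ sensors. For a common input, the outputs outside $S_2$ coincide.

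We compare the joint laws of the key and $y$ in the two experiments. Let $b$ bound $Y_i(x',u)-Y_i(x,u)$ and its time derivative, for all $i$ and all admissible $u$. The values $y(0)$ contribute at most $pb^2/(2\sigma^2)$ to the relative entropy.

Given the key and $y|_{[0,t_j]}$, the input up to $t_{j+1}$ is the same known function in both experiments. On $[t_j,t_{j+1}]$, the increments of the outputs in $S_2$ are then independent Brownian motions of scale $\sigma$, with deterministic drifts that differ by at most $b$. By the Cameron–Martin formula, this interval contributes at most $pb^2(t_{j+1}-t_j)/(2\sigma^2)$.

The chain rule bounds the total relative entropy by $pb^2(1+T)/(2\sigma^2)$. By Pinsker's inequality, the total variation distance $\Delta_\sigma$ between the two laws tends to zero as $\sigma\to\infty$.

No point is within $R\delta$ of both $x$ and $x'$. The two failure probabilities therefore sum to at least $1-\Delta_\sigma$, and one of them exceeds $\eta$ for large $\sigma$. By Fubini's theorem, the same is true for some fixed realization of the attack. ∎

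**Remark 1.** Some growth of the gain is unavoidable. If the plant is not $2q$-redundant observable and the input is a function of the key alone, then every achievable gain $R\ge1$ satisfies $R\ge c'\log(1/(2\eta))$, where $c'>0$ is independent of the scheme.

To see this, take $\xi$ with at most $2q$ nonzero weights, split these sensors into sets $A,A'$ of size at most $q$, and take $x,x',\delta$ from Proposition 2. The signals $(Y_i(x',u)-Y_i(x,u))/\|x'-x\|$ are uniformly bounded and uniformly Lipschitz. Their tuples over $A\cup A'$ are therefore covered by $e^{R/c'}$ balls of radius $1/(3R)$, and one ball has probability at least $e^{-R/c'}$. Multiply its center by $\|x'-x\|$ and use it as $(d_i)_{i\in A\cup A'}$ in the two experiments, with no jamming and with the noise clipped to $[-\delta,\delta]$. On that event the data coincide, so $2\eta\ge e^{-R/c'}$. ◇

**Remark 2.** Perfect secrecy of the key is not needed. Suppose that the adversary sees the key and then selects one of $2^k$ attacks prepared in advance. A union bound in Proposition 1 shows that the guarantees of Theorems 1 and 2 persist, with gain $O((k+\log(1/\eta))^N)$. ◇

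### E. Sensors That Can Be Forged

Condition (E) lies between $q$-redundant and $2q$-redundant observability, and the difference from the former is due to weight one. We now show that weight one forces a linear structure.

**Assumption 3.** For constant admissible $u$, the vector fields $f+\sum_jg_ju_j$ are complete. The Lie algebra generated by the fields $(f+\sum_jg_ju_j,\,1)$ on $\mathbb R^{n+1}$ has rank $n+1$ everywhere. ◇

The second part is the strong accessibility rank condition [16]. By Chow's theorem [17], it implies that

$$\text{for all }x,\bar x\in\mathbb R^n\text{ and }s\in\mathbb R,\text{ some flow word satisfies }\gamma(x)=\bar x\text{ and }t(\gamma)=s. \tag{8}$$

Write $x\sim_ix'$ if $L_\omega h_i(x)=L_\omega h_i(x')$ for all driven words. This is an equivalence relation on $\mathbb R^n$. The *signal* of such a pair is $d(t)=h_i(e^{tf}x')-h_i(e^{tf}x)$, $t\in\mathbb R$. Let $\mathcal F_i$ be the set of all these signals, which we call *forgeable*.

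**Theorem 3.** Under Assumptions 1 and 3, the following hold for each sensor $i$.

1) The set $\mathcal F_i$ is an additive group and is invariant under time shifts. For every $x\in\mathbb R^n$ and $d\in\mathcal F_i$, there is $x'\sim_ix$ such that $Y_i(x',u)=Y_i(x,u)+d$ for all piecewise constant admissible inputs.
2) The derivatives of all signals in $\mathcal F_i$ satisfy one homogeneous linear differential equation with constant coefficients, of order at most $n$.
3) If $\mathcal F_i=\{0\}$, then $\mu_i(\xi)\in\{0,2\}$ for all $\xi\in\mathbb R^{2n+1}$. ◇

*Proof:* 1) The constant-input fields of the difference system are complete. By Lemma 2, $x\sim_ix'$ with signal $d$ if and only if

$$h_i(\gamma(x'))-h_i(\gamma(x))=d(t(\gamma))\quad\text{for every flow word }\gamma. \tag{9}$$

It follows that $\gamma(x)\sim_i\gamma(x')$, with signal $d(\cdot+t(\gamma))$. By (8), every shift of a forgeable signal is therefore the signal of a pair with any prescribed first member. Signals add when pairs are concatenated, and they change sign when a pair is reversed. Hence $\mathcal F_i$ is a group. The last assertion follows from (9).

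2) Fix $x$, signals $d_0,\dots,d_n\in\mathcal F_i$, and times $t_0,\dots,t_n$. By 1), the image of

$$(s_0,\dots,s_n)\mapsto\Big(\sum_{j=0}^nd_j(t_k+s_j)\Big)_{k=0}^n$$

is contained in the image of $x'\mapsto\big(h_i(e^{t_kf}x')-h_i(e^{t_kf}x)\big)_{k=0}^n$. The latter is a smooth map from $\mathbb R^n$ to $\mathbb R^{n+1}$, so its image has measure zero. The inverse function theorem gives $\det[\dot d_j(t_k)]=0$.

Since the times are arbitrary, $\dot d_0,\dots,\dot d_n$ are linearly dependent. Thus the derivatives of forgeable signals span a space of dimension at most $n$. This space is invariant under shifts, and hence under differentiation. The characteristic polynomial of differentiation on this space gives the equation.

3) Let $\mu_i(x,e,r)\le1$. If $r\ne0$, then $x\sim_ix+re$ with signal zero. All $L_f^kh_i$ agree at these two points, so the weight is zero.

For $r=0$, let $E(x)=\bigcap_{\omega\text{ driven}}\ker D(L_\omega h_i)(x)$, so that $e\in E(x)$. Lemma 2, applied at $r=0$, gives $D\gamma(x)E(x)\subset E(\gamma(x))$ for every flow word. By (8), $E$ has constant dimension, say $n-k$.

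Choose $k$ driven Lie derivatives of $h_i$ with independent differentials at $x$. Near $x$, the common kernel of these differentials contains $E$ and has dimension $n-k$, so it equals $E$. Their level set through $x$ therefore contains a curve $x(s)$ that is tangent to $E$, starts at $x$, and has initial velocity $e$. All driven Lie derivatives are constant along this curve. Thus $x\sim_ix(s)$, with signal zero, and all $L_f^jh_i$ are constant along it as well. Differentiating at $s=0$ gives $\mu_i(x,e,0)=0$. ∎

**Corollary 1.** Under Assumptions 1–3, suppose that $\mathcal F_i=\{0\}$ for all $i$. Then detection is possible for any given $q$, including $q=p$, if and only if the plant is $0$-redundant observable. Resilient estimation is possible if and only if it is $q$-redundant observable.

Each of the following conditions implies $\mathcal F_i=\{0\}$.

1) The range $h_i(\mathbb R^n)$ is not all of $\mathbb R$.
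2) The form (4) holds, and the map $(D\alpha_i,\beta_i)$ has no period $\zeta\in\mathbb R^{n_i}$ with $\zeta_1\ne0$. ◇

*Proof:* All weights are zero or two, so the first two claims follow from Theorems 1 and 2. For the rest, shift invariance makes it enough to prove that $d(0)=0$ for every $d\in\mathcal F_i$. By Theorem 3, every $x$ has a partner $x'\sim_ix$ with signal $d$, and another with signal $-d$.

1) The interval $h_i(\mathbb R^n)$ is invariant under addition of $\pm d(0)$. Since it is not $\mathbb R$, we get $d(0)=0$.

2) Put $\zeta=(d(0),\dots,d^{(n_i-1)}(0))$, so that $\Phi_i(x')=\Phi_i(x)+\zeta$. We have $\beta_{i,j}\circ\Phi_i=L_{g_1}L_f^{j-1}h_i$ and $\alpha_i\circ\Phi_i=L_f^{n_i}h_i$. Since $\Phi_i$ is onto, it follows that $\beta_i(z+\zeta)=\beta_i(z)$ and $\alpha_i(z+\zeta)=\alpha_i(z)+d^{(n_i)}(0)$ for all $z$. Hence $\zeta$ is a period of $(D\alpha_i,\beta_i)$, and $d(0)=\zeta_1=0$. ∎

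Condition 1) covers every sensor whose analytic characteristic is bounded or nonnegative.

The estimator of Theorem 2 searches a grid. Under (4) and the hypotheses of Corollary 1, the search can be avoided. Let $\mathcal Z_i$ be a compact box containing $\Phi_i(\mathcal X)$, and let $\hat z_i\in\mathcal Z_i$ be the saturated state of the $i$-th partial observer of [1] at the start of the window. Apply (3), integrate (4) from $\hat z_i$, and call the first component $\hat y_i$. *Accept* sensor $i$ if

$$\|y_i-\hat y_i\|\le(\Lambda+1)\delta\quad\text{on }[0,\tau],$$

where $\Lambda$ is a common Lipschitz constant of the outputs of (4) with respect to the initial state. For $|I|=p-q$, let $\Psi^I$ be a globally Lipschitz left inverse of $(\Phi_i)_{i\in I}$ on $\mathcal X$. It exists under $q$-redundant observability [1, Sec. III-B].

**Corollary 2.** Suppose that Assumptions 1–3 and (4) hold, that $\mathcal F_i=\{0\}$ for all $i$, and that the plant is $q$-redundant observable. Let $\delta$ also bound $\|\hat z_i-\Phi_i(x(0))\|$ for $i\in U$. For every $\rho\in(0,M]$ and every sufficiently small $\tau$, there are $C$ and $N$ such that the following holds for each $\eta\in(0,1/2)$ and a suitable $K$. All sensors in $U$ are accepted and, with probability at least $1-\eta$, every set $I$ of $p-q$ accepted sensors satisfies

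$$\|\Psi^I(\hat z_I)-x(0)\|\le C\log^N(1/\eta)\,\delta.$$

*Proof:* Sensors in $U$ are accepted by the choice of $\Lambda$.

Since $\Phi_i$ is a surjective submersion, pairs of distinct states and nonzero tangent vectors of (4) lift to (1). Their weights are nonzero, and so equal two by Theorem 3. By compactness, the truncated weights of the subsystems over the boxes $\mathcal Z_i$ also equal two, for some $N$ and $c$.

Apply Lemma 1 to the difference systems of these subsystems, with $K$ and $\epsilon$ chosen as in Proposition 1. With probability at least $1-\eta$,

$$\epsilon\|\hat z_i-\Phi_i(x(0))\|\le\|\hat y_i-Y_i(x(0),u)-a_i\|,\qquad i\in[p].$$

For an accepted sensor, the right side is at most $(\Lambda+2)\delta$. The Lipschitz property of $\Psi^I$ completes the proof. ∎

Thus $p$ separate tests replace the search over $\binom pq$ subsets, and half the redundancy suffices.

## IV. Examples

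Consider an oscillator with $p$ identical position sensors,

$$\dot x_1=x_2,\qquad\dot x_2=-\phi(x_1)-x_2+u,\qquad h_i(x)=x_1.$$

Against an adversary who knows the input, estimation requires $p\ge2q+1$ for every spring $\phi$. Under Assumptions 1 and 2, the answer depends on $\phi$.

- For the Duffing spring $\phi=x_1+x_1^3$, one finds $L_gL_f^3h_i=-3x_1^2$. Applying $L_f$, $L_g$ and $L_f$ in turn gives $-6x_1x_2$, $-6x_1$ and $-6x_2$. All weights on $\mathcal Q$ equal two, and one can take $N=7$. Hence $p\ge q+1$ is necessary and sufficient, and an attack can be detected even when there is only one sensor.
- For $\phi=\tanh x_1$, the plant has the form (4) and satisfies Assumption 3 and condition 2) of Corollary 1. The threshold is again $p\ge q+1$, and Corollary 2 applies.
- For $\phi=\sin x_1$, the constant $2\pi$ is forgeable. If $\mathcal X$ contains two states that differ by $(2\pi,0)$, the threshold remains $p\ge2q+1$.

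Intermediate thresholds also occur. For $\dot x=u$, with $p_1$ sensors measuring $x$ and $p_2$ sensors measuring $e^x$, condition (E) reads $p_1+2p_2>2q$, with order one. If also $p_1+p_2\le2q$, Theorem 2 and Remark 1 show that the best gain under open-loop probing is of order $\log(1/\eta)$ as $\eta\to0$.

Finally, the numerical example of [1] is linear in the coordinates $(x_1-x_2^3,\,x_2,\,x_3-\sin x_2)$. It has no sensor of weight two, so probing does not lower its thresholds.

## V. Conclusion

For analytic input-affine plants and additive attacks independent of the defender's key, conditions (D) and (E) give the exact redundancy needed for detection and resilient estimation on a finite window. In complete and strongly accessible plants, any requirement beyond observability for detection, or beyond $q$-redundant observability for estimation, comes from sensors that obey a superposition principle. The constants in the noise gain were obtained by compactness, and they deteriorate as the amplitude or duration of the probing signal decreases. Explicit constants, and efficient estimators outside the setting of Corollary 2, remain open.

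## Appendix

*Proof of Lemma 1:* Put $u_0\equiv1$. Define iterated integrals on $[0,1]$ by $E_\emptyset[u]=1$ and

$$E_{j\omega}[u](t)=\int_0^tu_j(s)E_\omega[u](s)\,ds.$$

For a coefficient vector $b=(b_\omega)_{|\omega|\le N}$, let $P_b[u]=\sum_\omega b_\omega E_\omega[u]$.

*Step 1: two standard facts.* First, if $P_b[u](t)=0$ for all step functions $u$ and all $t<1$, then $b=0$. Indeed, $t=0$ gives $b_\emptyset=0$. The right derivative at $t$ is

$$\sum_{j=0}^mu_j(t^+)\sum_\omega b_{j\omega}E_\omega[u](t).$$

The values $u_1(t^+),\dots,u_m(t^+)$ can be chosen independently of the past. Hence every inner sum vanishes, and induction on $N$ applies.

Second, $u\mapsto E_\omega[u]\in C[0,1]$ is continuous on closed balls of $L^\infty$ with the weak* topology, in which these balls are compact and metrizable. This follows by induction on $|\omega|$: along a weak* convergent sequence, the defining integrals converge for each $t$, and they are uniformly Lipschitz in $t$.

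*Step 2: finitely many test signals.* Let $W_l$ be the set of functions from $[0,1]$ to $\{-\rho,\rho\}^m$ that are constant on $l$ equal subintervals. We claim that there are $l$ and $\kappa>0$ such that, for all $b$ and all $\|\bar u\|\le M$,

$$\max_{w\in W_l}\|P_b[\bar u+w]\|\ge\kappa\max_\omega|b_\omega|, \tag{10}$$

$$\max_{w,w'\in W_l}\|P_b[\bar u+w]-P_b[\bar u+w']\|\ge\kappa\max_{\omega\text{ driven}}|b_\omega|. \tag{11}$$

For (11), it suffices to consider unit vectors $b$ supported on driven words. Fix such a $b$ and $\bar u$, and suppose that the left side vanishes for all $l=2^k$. The increasing union of the sets $W_{2^k}$ is weak* dense in the ball of radius $\rho$. Hence $P_b$ is constant on the ball of radius $\rho$ about $\bar u$. Since $P_b$ is polynomial along every line, it is constant on $L^\infty$. As $P_b[0]=0$, Step 1 gives $b=0$, a contradiction.

The sets of pairs $(\bar u,b)$ on which the left side of (11) is positive for $l=2^k$ thus form an increasing open cover of a compact space. One of them is the whole space, and the left side then has a positive minimum. For (10), take all unit vectors $b$ and use the same argument, in which $P_b$ is now zero on the ball. Taking the larger $l$ and the smaller $\kappa$ proves the claim.

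*Step 3: one initial state and one target.* Take $\tau\le1$ so small that the solutions from $S$ stay in a fixed ball during $[0,\tau]$, and that each $L_\omega H$ with $|\omega|\le N$ changes along them by at most $c/2$. Divide $[0,\tau]$ into $K$ phases of length $s=\tau/K$.

Fix $\xi\in S$ and a phase starting at time $t'$, and condition on $w$ before $t'$. This determines $\xi(t')$. Applying the fundamental theorem of calculus $N+1$ times gives

$$Z(\xi,u)(t'+st)=P_b[u(t'+s\,\cdot)](t)+O(s^{N+1}),\qquad b_\omega=s^{|\omega|}L_\omega H(\xi(t')),$$

uniformly in $t\in[0,1]$, in $\xi$, in the phase and in the input. Choose $K_0$ so that the remainder is at most $\kappa cs^N/8$ for $K\ge K_0$, and put

$$\epsilon=\kappa cs^N/24=:c_1K^{-N}.$$

Suppose that $\xi$ satisfies the hypothesis of 2), and fix a target $\psi\in C[0,\tau]$. Some driven coefficient satisfies $|b_\omega|\ge cs^N/2$. By (11) and the triangle inequality, at least one of the $2^{ml}$ equally likely signals in this phase puts $P_b$ at distance at least $\kappa cs^N/4$ from the rescaled target. For that signal, $Z(\xi,u)$ is at distance at least $3\epsilon$ from $\psi$ on this phase. Conditioning successively on the $K$ phases gives

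$$\Pr\{\|Z(\xi,u)-\psi\|<3\epsilon\}\le(1-2^{-ml})^K. \tag{12}$$

If $\xi$ satisfies the hypothesis of 1), then (10) gives (12) with $\psi=0$.

*Step 4: all initial states and multipliers.* We may assume that $a=0$ or $\|a\|=1$, and that $\epsilon\le1$. Let $B\ge1$ bound both $\|Z(\xi,u)\|$ and its Lipschitz constant in $\xi\in S$, uniformly in $u$. It suffices to consider $|\lambda|\le B+1$, since for $\|a\|=1$ larger multipliers satisfy 2) automatically.

Inside each of the two subsets of $S$ described in 1) and 2), choose an $(\epsilon/B)$-net of size $O(\epsilon^{-d})$. Choose also an $\epsilon$-net of $[-B-1,B+1]$ of size $O(\epsilon^{-1})$. By (12), outside an event of probability

$$O\big(K^{N(d+1)}(1-2^{-ml})^K\big),$$

both conclusions hold at all net points with the lower bound $3\epsilon$. They then hold at all points with the lower bound $\epsilon$. After increasing $K_0$, the exceptional probability is at most $e^{-c_2K}$ for some $c_2>0$. None of the constants depends on $\bar u$ or $a$. ∎

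*Proof of Lemma 2:* Fix constant-input fields $V_1,\dots,V_k$. The function

$$F(t_1,\dots,t_k)=H(e^{t_kV_k}\circ\cdots\circ e^{t_1V_1}(\xi))$$

is analytic wherever it is defined. Its derivative of multi-order $(\nu_1,\dots,\nu_k)$ at zero is $L_{V_1}^{\nu_1}\cdots L_{V_k}^{\nu_k}H(\xi)$.

If all driven Lie derivatives vanish at $\xi$, this derivative equals $L_{G_0}^{\nu_1+\dots+\nu_k}H(\xi)$. By the identity theorem,

$$F(t_1,\dots,t_k)=H(e^{(t_1+\dots+t_k)G_0}\xi).$$

In case 1), this holds on the simplex $t_j\ge0$, $\sum_jt_j\le T$. In case 2), it holds on $\mathbb R^k$. Approximating admissible inputs by step functions in $L^1$ proves the first assertion of 1). If all Lie derivatives vanish, then $Z(\xi,0)$ has zero Taylor series and is zero.

Conversely, suppose that $H(\gamma(\xi))$ depends only on $t(\gamma)$. Then $L_{V_1}\cdots L_{V_k}H(\xi)$ is independent of the $k$ input values. It is a polynomial in these values, and the coefficients of its nonconstant monomials are the numbers $L_\omega H(\xi)$ for the driven words of length $k$. All of them therefore vanish. ∎
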